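# Bundle Path Method for Nonsmooth Difference of Convex Programming: Optimal Deterministic Complexity for Steep DC Components

Claude

*Autonomous unpublished manuscript*

**Abstract:** A deterministic method, the Bundle Path Method (BPM-DC), is proposed for minimizing a difference of convex (DC) function $f=f_1-f_2$ that is bounded below. Let $\Delta$ bound the initial optimality gap. Near the initial level set, let $M$ bound the computed subgradients of $f_2$, and let $L$ bound their differences from those of $f_1$. For $\varepsilon\le L$, the method stops at an approximate critical point after $O\big((1+\Delta/(\delta\varepsilon))L^2\varepsilon^{-2}\log(2+M/L)\big)$ evaluations of the components. If the differences are Clarke subgradients of $f$, this point is also $(\delta,\varepsilon)$-stationary in the sense of Goldstein. For the latter task, we prove a lower bound in which the logarithm multiplies the whole polynomial rate. Consequently, the dimension-free deterministic complexity is $\Theta\big(\Delta L^2\delta^{-1}\varepsilon^{-3}\log(M/L)\big)$ whenever $\varepsilon/\min\{L,\Delta/\delta\}$ is below an absolute constant, $\Delta\varepsilon\le\delta L^2$, and $M/L\ge(L/\varepsilon)^8$.

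**Keywords:** DC optimization; nonsmooth optimization; bundle method; Goldstein stationarity; oracle complexity

## 1. Introduction

Many nonconvex models become tractable once their objective is split into convex parts. The splitting is not unique, and its parts may vary much faster than the objective does. It is therefore natural to ask how much a poor splitting must cost.

We study this question for the problem

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=f_1(x)-f_2(x), \tag{1}$$

where the *DC components* $f_1,f_2:\mathbb R^n\to\mathbb R$ are convex. In this section, $\Delta$ is the initial optimality gap, and $L$ and $M$ may be read as the Lipschitz constants of $f$ and $f_2$. Large ratios $M/L$ arise easily. For instance, each use of the rule $|f_1-f_2|=2\max\{f_1,f_2\}-(f_1+f_2)$ can double $M$ without increasing $L$.

The earlier results closest to ours fall into three groups:

- The first group concerns DC bundle methods [1–4]. Gaudioso, Taheri, Bagirov and Karmitsa [1, Theorem 1] prove that their method BEM-DC stops at an approximate critical point after finitely many iterations if the initial level set is bounded. They give no iteration bound. The double bundle method [4] reaches approximate Clarke stationarity in finitely many steps if the subdifferentials of the components are polytopes;
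- The second group concerns randomized methods for $(\delta,\varepsilon)$-stationarity, the approximate form of Clarke stationarity that goes back to Goldstein [5]. These methods need about $\Delta L^2/(\delta\varepsilon^3)$ evaluations for any Lipschitz function [6–8]. Kornowski [9] shows that zero-respecting algorithms cannot do better when $\varepsilon\le c\min\{L,\Delta/\delta,\delta L^2/\Delta\}$;
- The third group concerns deterministic methods for the same task. For general Lipschitz functions, their cost must grow with $n$ [10,11], and even exponentially [12,13]. Bisection gives bounds that are logarithmic in a smoothness or weak convexity constant [7,10,11], but DC functions need not have such a constant. For DC functions, Kong and Lewis [14] obtain $O\big(\Delta L^2\delta^{-1}\varepsilon^{-3}(1+M/\varepsilon)\big)$. Their method uses directional subgradients of $f$ and does not evaluate the components.

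We work with the same information as BEM-DC and strengthen its termination theorem in two ways:

- Theorem 1 replaces finite termination by an explicit bound that is independent of $n$ and depends on $M$ only through $\log(2+M/L)$. The level set may be unbounded. Under a consistency condition on the subgradients, the final point is $(\delta,\varepsilon)$-stationary, with no polyhedrality assumption;
- Theorem 2 shows that no deterministic method improves this bound by more than an absolute constant, provided that $n$ is large, $\varepsilon$ is in the range considered in [9], and $M/L\ge(L/\varepsilon)^8$.

The second statement is the main contribution. The lower bound in [9] contains no cost of determinism, and those in [10–13] do not allow access to the components. We show that each of order $\Delta L^2/(\delta\varepsilon^3)$ hidden directions can be withheld for order $\log(M/L)$ evaluations, although both components are exposed.

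Section 2 fixes the notation. Section 3 introduces a line search, and Section 4 builds the method on it. Termination is analyzed in Section 5 and optimality in Section 6. Section 7 concludes.

## 2. Notations and Background

We use the Euclidean inner product and norm, and the spectral norm for matrices. The $s$-th coordinate vector is $e_s$, and $\nabla_s$ is the $s$-th partial derivative. For a convex function $f_i$ and $\alpha\ge0$, let

$$\partial_\alpha f_i(x)=\{\xi:\ f_i(y)\ge f_i(x)+\langle\xi,y-x\rangle-\alpha\ \text{ for all }y\},\qquad \partial f_i=\partial_0f_i .$$

A point $x$ is *$(\alpha,\varepsilon)$-critical* if $\operatorname{dist}(\partial_\alpha f_1(x),\partial_\alpha f_2(x))\le\varepsilon$. Let $\partial^Cf$ be the Clarke subdifferential [15]. A point $x$ is *$(\delta,\varepsilon)$-stationary* if

$$\operatorname{dist}\Big(0,\ \operatorname{conv}\bigcup_{\|y-x\|\le\delta}\partial^Cf(y)\Big)\le\varepsilon .$$

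With zero tolerances, these notions become criticality and Clarke stationarity. The second is strictly stronger: the origin is critical for $f(x)=(x+|x|)-|x|$, although $f'\equiv1$.

An *oracle call* at $y$ returns $f_1(y)$, $f_2(y)$ and subgradients $\xi_i(y)\in\partial f_i(y)$, $i=1,2$. We write

$$g(y)=\xi_1(y)-\xi_2(y).$$

The oracle is *consistent* if $g(y)\in\partial^Cf(y)$ for all $y$. This inclusion is automatic wherever one component is differentiable. It also holds if $\xi_1(y)$ and $\xi_2(y)$ are limits of gradients along a common sequence tending to $y$.

Given a starting point $x_1$ and $\delta>0$, put

$$\mathcal S=\{x: f(x)\le f(x_1)\},\qquad \mathcal S_\delta=\{x:\operatorname{dist}(x,\mathcal S)\le\delta\}.$$

We assume that

$$f(x_1)-\inf f\le\Delta,\qquad \|g(y)\|\le L\quad\text{and}\quad\|\xi_2(y)\|\le M\quad\text{for all }y\in\mathcal S_\delta. \tag{2}$$

Such constants exist if $\mathcal S$ is bounded, as assumed in [1]. For a consistent oracle, $L$ can be any Lipschitz constant of $f$ on a neighborhood of $\mathcal S_\delta$.

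## 3. The New Line Search

Given a segment $[y,y+hd]$ with $h>0$ and a tolerance $\tau>0$, we seek a point $z$ of the segment at which $g(z)$ accounts for the change in $f$. Bisection is used for this purpose in [7,10,11,14], where it is guided by the values of $f$. We correct these values by the slope of $f_2$.

Suppose that the oracle has been called at both endpoints. For $t\in[0,1]$, set

$$y(t)=y+thd,\qquad q(t)=\langle\xi_2(y(t)),d\rangle,\qquad V=q(1)-q(0).$$

Convexity gives $V\ge0$. Let $p\ge0$ be the least integer with $2^{-p}V\le\tau$, and define

$$\psi(t)=f(y(t))/h-2^{-p}q(t).$$

The line search starts from $[a,b]=[0,1]$. It then repeats the following step $p$ times: call the oracle at $y((a+b)/2)$, and keep a half of $[a,b]$ on which the increment of $\psi$ is largest. It returns $z=y(b)$.

**Proposition 1.** *The line search makes $p\le\log_2(1+2V/\tau)$ oracle calls, and*

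$$f(y+hd)-f(y)\le h\big(\langle g(z),d\rangle+\tau\big). \tag{3}$$

**Proof.** If $p\ge1$, then $2^{p}<2V/\tau$, which gives the first claim. Put $\theta=2^{-p}$. The final interval has length $\theta$. The increment on the retained half is always at least half of the previous increment, so

$$\psi(b)-\psi(a)\ge\theta\big(\psi(1)-\psi(0)\big)\ge\theta\Big(\frac{f(y+hd)-f(y)}h-\tau\Big).$$

The subgradient inequalities for $f_1$ at $y(b)$ and for $f_2$ at $y(a)$ give

$$f(y(b))-f(y(a))\le\theta h\langle\xi_1(y(b))-\xi_2(y(a)),d\rangle=\theta h\big(\langle g(z),d\rangle+q(b)-q(a)\big).$$

Hence $\psi(b)-\psi(a)\le\theta\langle g(z),d\rangle$, and (3) follows. □

## 4. The Proposed BPM-DC Algorithm

An outer iteration traces a polygonal path of length at most $\delta$ from the current point $x_k$. Each inner iteration adds one segment to the path and one vector $g(z_j)$ to a temporary bundle, of which only the sum is stored. If the average of the bundle is short, the method stops. Otherwise, the end of the path becomes the new current point.

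Steering a path by an online learning rule is the idea of Cutkosky, Mehta and Orabona [8], who sample a random point on each segment. The rule used here is a form of dual averaging [16], and Proposition 1 replaces the sampling.

**Algorithm 1: BPM-DC.**

*Input:* a starting point $x_1$ and tolerances $\delta,\varepsilon>0$. Call the oracle at $x_1$, and set $\lambda=\varepsilon$ and $k=1$.

*Outer iteration*

- **Step 1** (*Initialization*). Set $m=\lceil36\lambda^2/\varepsilon^2\rceil$, $h=\delta/m$, $y_0=x_k$ and $s_0=0$.
- *Inner iteration*, for $j=1,\dots,m$:
  - **Step 2** (*Direction*). Set $d_j=-s_{j-1}/\sqrt{m\lambda^2+\|s_{j-1}\|^2}$ and $y_j=y_{j-1}+hd_j$. Call the oracle at $y_j$.
  - **Step 3** (*Line search*). Compute $z_j$ by the line search on $[y_{j-1},y_j]$ with $\tau=\varepsilon/4$.
  - **Step 4** (*Null step or aggregation*). If $\|g(z_j)\|>\lambda$, double $\lambda$ and go to Step 1. Otherwise, set $s_j=s_{j-1}+g(z_j)$.
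- **Step 5** (*Stopping test*). If $\|s_m\|\le m\varepsilon$, STOP and return $x_k$.
- **Step 6** (*Serious step*). Set $x_{k+1}=y_m$, increase $k$ by one, and go to Step 1.

**Remark 1.** *Like BEM-DC, the method needs no knowledge of $\Delta$, $L$ or $M$. Unlike BEM-DC, it solves no quadratic programs and stores a fixed number of vectors.*

## 5. Termination Property of Algorithm BPM-DC

Throughout this section, (2) holds and $0<\varepsilon\le L$. Since $\|d_j\|\le1$, all points examined in an outer iteration lie within distance $\delta$ of $x_k$. Moreover, $d_j=-\nabla\Phi(s_{j-1})$ for $\Phi(s)=\sqrt{m\lambda^2+\|s\|^2}$, and $\nabla\Phi$ is Lipschitz with constant $1/(\lambda\sqrt m)$.

**Lemma 1.** *Every serious step satisfies $f(x_{k+1})\le f(x_k)-\delta\varepsilon/2$.*

**Proof.** No null step has interrupted the outer iteration, so $\|g(z_j)\|\le\lambda$ for all $j$. Therefore

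$$\Phi(s_j)\le\Phi(s_{j-1})-\langle g(z_j),d_j\rangle+\frac{\lambda}{2\sqrt m}.$$

Summing, and using $\Phi(s_0)=\lambda\sqrt m$ and $\Phi(s_m)\ge\|s_m\|>m\varepsilon$, we obtain

$$\sum_{j=1}^m\langle g(z_j),d_j\rangle\le-m\varepsilon+\tfrac32\lambda\sqrt m\le-\tfrac34m\varepsilon .$$

By (3), $f(y_m)-f(y_0)\le h(-\tfrac34m\varepsilon+\tfrac14m\varepsilon)=-\delta\varepsilon/2$. □

In particular, all oracle calls take place in $\mathcal S_\delta$. A single line search may need about $\log_2(M/\varepsilon)$ calls. The next lemma shows that the average is smaller, because the path turns slowly.

**Lemma 2.** *An outer iteration, whether completed or interrupted by a null step, makes at most*

$$W(\lambda)=37\,(\lambda/\varepsilon)^2\log_2(2+6M/\lambda)$$

*oracle calls.*

**Proof.** Suppose that $r\le m$ segments are generated. Put $V_j=\langle\xi_2(y_j)-\xi_2(y_{j-1}),d_j\rangle$ for $j\le r$, and $V_j=0$ for $r<j\le m$. We have $d_1=0$ and $\|d_{j+1}-d_j\|\le1/\sqrt m$ for $j<r$. Summation by parts gives

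$$\sum_{j=1}^mV_j=\langle\xi_2(y_r),d_r\rangle+\sum_{j=1}^{r-1}\langle\xi_2(y_j),d_j-d_{j+1}\rangle\le2M\sqrt m .$$

By Proposition 1 and the concavity of the logarithm, the number of calls is at most

$$\sum_{j=1}^m\log_2\Big(2+\frac{16V_j}\varepsilon\Big)\le m\log_2\Big(2+\frac{32M}{\varepsilon\sqrt m}\Big).$$

The claim follows from $36\lambda^2/\varepsilon^2\le m\le37\lambda^2/\varepsilon^2$. □

**Theorem 1.** *Let (2) hold and $0<\varepsilon\le L$. Then BPM-DC stops after at most*

$$300\Big(1+\frac{\Delta}{\delta\varepsilon}\Big)\frac{L^2}{\varepsilon^2}\log_2\Big(2+\frac{3M}L\Big) \tag{4}$$

*oracle calls, at a $(2(L+M)\delta,\varepsilon)$-critical point. If the oracle is consistent, this point is also $(\delta,\varepsilon)$-stationary.*

**Proof.** A null step requires $\lambda<L$. Thus $\lambda\le2L$ at all times, and the values of $\lambda$ at which null steps occur sum to at most $2L$. The function $W(\lambda)/\lambda$ is increasing, because $\ln(2+t)>t/(2+t)$ for $t\ge0$. Hence the interrupted outer iterations together cost at most $W(2L)$ calls. By Lemma 1, at most $1+2\Delta/(\delta\varepsilon)$ outer iterations are completed, and each costs at most $W(2L)$. Adding the initial call gives (4).

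At termination, put $\bar\xi_i=\frac1m\sum_j\xi_i(z_j)$, so that $\|\bar\xi_1-\bar\xi_2\|=\|s_m\|/m\le\varepsilon$. The linearization errors satisfy

$$f_i(x_k)-f_i(z_j)-\langle\xi_i(z_j),x_k-z_j\rangle\le\langle\xi_i(x_k)-\xi_i(z_j),x_k-z_j\rangle\le2(L+M)\delta .$$

Therefore $\bar\xi_i\in\partial_{2(L+M)\delta}f_i(x_k)$. For a consistent oracle, $s_m/m$ is also an average of Clarke subgradients taken within distance $\delta$ of $x_k$. □

**Remark 2.** *The certificate in [1] uses an exact subgradient of $f_2$ at $x_k$. It can be obtained as well, at a cost polynomial in $M$. Before stopping, complete one outer iteration with $f_2$ replaced by its linearization at $x_k$. The resulting convex function majorizes $f$ and agrees with it at $x_k$. So either $f$ decreases by $\delta\varepsilon/2$ and the method continues, or $\xi_2(x_k)$ is within $\varepsilon$ of $\partial_{2(L+M)\delta}f_1(x_k)$.*

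## 6. Optimality of Algorithm BPM-DC

We now consider arbitrary deterministic algorithms started at $x_1=0$. They may know all the parameters, call the oracle anywhere, and return a point that they have not queried.

We first construct a function whose coordinates can only be discovered one at a time. We then describe a game on the real line that delays one discovery by $K$ calls, at the price of a factor $4^K$ in the Lipschitz constants of the components. Finally, we play this game on almost every coordinate. The prices of the games add up rather than multiply. All constants in $O(\cdot)$ are absolute, and the symbols of Sections 3–5 are now free for reuse.

### 6.1. A Long Chain

We start from the function of Carmon, Duchi, Hinder and Sidford [17], with the constants given in [18, Lemma 2].

**Lemma 3** ([17,18]). *For every $N\ge1$, there is a $C^\infty$ function $G_0:\mathbb R^N\to\mathbb R$ such that:*

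- *(a) $G_0(0)-\inf G_0\le12N$;*
- *(b) $\nabla G_0$ is $152$-Lipschitz and $|\nabla_kG_0|\le23$ for all $k$;*
- *(c) if $|Z_j|\le1/2$ for all $j\ge k$, then $\nabla_jG_0(Z)=0$ for all $j>k$;*
- *(d) if $|Z_N|\le1$, then there is $k$ with $|Z_k|\le1$ and $|\nabla_kG_0(Z)|>1$.*

Fix a smooth nondecreasing function $\sigma$ with $\sigma(s)=s$ for $|s|\le2$ and $\sigma'(s)=0$ for $|s|\ge3$. Put $G(Z)=G_0(\sigma(Z_1),\dots,\sigma(Z_N))$. Then $G$ satisfies (a) and (c), and $|\nabla_kG|$ and $\|\nabla^2G\|$ are $O(1)$. In addition,

$$\|\nabla G(Z)\|>1\ \text{ if }Z_N=0,\qquad \nabla_kG(Z)=0\ \text{ if }|Z_k|\ge3. \tag{5}$$

Call a differentiable function $F$ on $\mathbb R^T$ a *chain* if, for every $t$,

$$X_s=0\ \text{ for all }s\ge t\quad\Longrightarrow\quad\nabla_sF(X)=0\ \text{ for all }s>t .$$

We lengthen $G$ by placing $m$ new coordinates before each $Z_k$. Blocks of this size are used in [9], and modifying only the coordinate about to be discovered is an idea from [18]. We need a smooth chain with a fixed order, so we use a smooth version of the play operator of hysteresis theory [19] in place of the medians of [9].

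**Lemma 4.** *There is an absolute constant $\gamma>0$ with the following property. Let $m\ge2$, $1\le N\le m$ and $T=N(m+1)$. Then there are smooth convex chains $F_1,F_2$ on $\mathbb R^T$ and a set $I\subset\{1,\dots,T-2\}$ of $N(m-1)$ indices such that, for $F=F_1-F_2$:*

- *(i) $F(0)-\inf F\le12N$ and $\|\nabla F\|=O(\sqrt m)$;*
- *(ii) all partial derivatives of $F_1$ and $F_2$ are bounded in absolute value by a number $\Lambda=O(m^3)$;*
- *(iii) if $\bar X_T=0$, there is $u$ with $\|u\|=\sqrt2$ and $u_t=u_{t+1}$ for all $t\in I$, such that $\langle\nabla F(X),u\rangle\le-1/2$ whenever $\|X-\bar X\|\le2\gamma$.*

**Proof.** *Construction.* Divide $X$ into $N$ consecutive blocks $(Y_{k,1},\dots,Y_{k,m},Z_k)$. Let $I$ consist of the positions of the coordinates $Y_{k,i}$ with $i<m$. Fix smooth functions $\omega_0,A,B$ on $\mathbb R$ such that:

- $\omega_0(0)=0$, $\omega_0'(0)=1$, $0\le\omega_0'\le1$, and $\omega_0'(s)=0$ for $|s|\ge1$;
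- $0\le A\le1$, $A(s)=0$ for $|s|\le0.3$, and $A(s)=1$ for $|s|\ge0.4$;
- $0\le B\le1$, $B(0)=1$, and $B(s)=0$ for $s\ge0.04$.

For $\gamma\in(0,0.1]$, chosen below, let $\omega(s)=(\gamma/m)\,\omega_0(ms/\gamma)$. Define

$$P_{k,m+1}=Z_k,\qquad P_{k,i}=P_{k,i+1}+\omega\big(\sqrt m\,Y_{k,i}-P_{k,i+1}\big),\qquad D_k=P_{k,1}-Z_k .$$

Since $|\omega|\le\gamma/m$, we have $|P_{k,i}-Z_k|\le\gamma$. With $Z_0=1$, put

$$\chi_k=A(Z_{k-1})\,B(Z_k^2+\dots+Z_N^2),\qquad \hat Z_k=Z_k+\chi_kD_k,\qquad F(X)=G(\hat Z).$$

The gradients and Hessians of the $\chi_k$ have norm $O(1)$. On the closed support of $\chi_k$, we have $|Z_{k-1}|\ge0.3$ and $|Z_j|\le0.2$ for $j\ge k$, so these supports are pairwise disjoint. Thus, near any point,

$$\hat Z=Z+\chi_kD_k\,e_k\quad\text{for a single index }k. \tag{6}$$

*Property (iii).* Since $\bar Z_N=0$, (5) allows us to set $w=-\nabla G(\bar Z)/\|\nabla G(\bar Z)\|$. Let $u$ have the entry $w_k$ at $Z_k$ and the entry $w_k/\sqrt m$ at each $Y_{k,i}$. Then $\|u\|=\sqrt2$, and $u_t=u_{t+1}$ for $t\in I$. A translation along $u$ shifts $Z_k$, all $\sqrt m\,Y_{k,i}$, and hence all $P_{k,i}$ by the same amount. It therefore leaves $D_k$ unchanged. By (5) and (6),

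$$\langle\nabla F(X),u\rangle=\langle\nabla G(\hat Z),w\rangle+\nabla_kG(\hat Z)\,D_k\,\langle\nabla\chi_k(Z),w\rangle\le-1+C_1\big(\|X-\bar X\|+\gamma\big),$$

where $C_1$ is absolute and independent of $\gamma$. We take $\gamma=\min\{0.1,\,1/(6C_1)\}$.

*Property (i).* We have $F(0)=G(0)$ and $\inf F\ge\inf G$. Differentiating the recursion gives

$$\nabla P_{k,i}=(1-\omega')\nabla P_{k,i+1}+\omega'\sqrt m\,\nabla Y_{k,i},\qquad \nabla^2P_{k,i}=(1-\omega')\nabla^2P_{k,i+1}+\omega''\,\nu\nu^\top, \tag{7}$$

where $\nu=\sqrt m\,\nabla Y_{k,i}-\nabla P_{k,i+1}$. By induction, $\|\nabla P_{k,i}\|\le\sqrt m$. Since $|\omega''|=O(m)$ and $\|\nu\|^2\le4m$, also $\|\nabla^2P_{k,i}\|=O(m^3)$. Now (6) gives $\|\nabla F\|=O(\sqrt N+\sqrt m)=O(\sqrt m)$, and $\|\nabla^2F\|\le H$ for some $H=O(m^3)$.

*$F$ is a chain.* Let $X_s=0$ for all $s\ge t$, and let $t$ lie in block $k$. Then $|\hat Z_k|\le\gamma$ and $\hat Z_j=0$ for $j>k$, so (c) gives $\nabla_jG(\hat Z)=0$ for $j>k$. For $j\le k\le l$, the derivative $\partial\chi_j/\partial Z_l$ contains the factor $Z_l=0$. Hence, for $s>t$,

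$$\nabla_sF(X)=\nabla_kG(\hat Z)\big((1-\chi_k)\nabla_sZ_k+\chi_k\nabla_sP_{k,1}\big).$$

This vanishes if $s$ lies in a later block. If $s$ lies in block $k$, then $t$ is the position of some $Y_{k,i}$. In that case $P_{k,i+1}=0$, and (7) with $\omega'(0)=1$ gives $\nabla P_{k,i}=\sqrt m\,\nabla Y_{k,i}$. Thus $\nabla_sP_{k,1}=0$, which settles the case $\chi_k=1$. If $\chi_k<1$, then $k\ge2$ and $|Z_{k-1}|<0.4$. So $|\hat Z_{k-1}|\le1/2$, and (c) gives $\nabla_kG(\hat Z)=0$.

*The components.* We claim that $\nabla_sF(X)=0$ whenever $|X_s|\ge4$.

Suppose first that $X_s=Y_{k,i}$. If $\chi_k=0$, the claim is clear. Otherwise $|P_{k,i+1}|\le0.3$, so $\omega'(\sqrt m\,Y_{k,i}-P_{k,i+1})=0$, and the claim follows from (7). Suppose next that $X_s=Z_k$. Then $\chi_1,\dots,\chi_k$ vanish near $X$ and $A'(Z_k)=0$. Thus $\nabla_sF(X)=\nabla_kG(\hat Z)$, which is zero by (5).

It follows that $\nabla^2F(X)$ has zero rows and columns at all $s$ with $|X_s|>4$. The function $\sqrt{16+s^2}$ is convex, and its second derivative exceeds $1/12$ on $[-4,4]$. Therefore

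$$F_2(X)=12H\sum_{s=1}^T\sqrt{16+X_s^2}\qquad\text{and}\qquad F_1=F+F_2$$

are convex. Both are chains, and both satisfy (ii). □

### 6.2. A Game on the Real Line

The next lemma is a counterpart of Proposition 1. It produces an almost constant function $\varphi$ that has slope one at $K$ adaptively chosen points, although a convex function controlling $\varphi$ is disclosed along the way.

**Lemma 5.** *Let $K\ge1$, $\Gamma=9\cdot4^K$, $\rho_0>0$ and $r_0=a_0=b_0=0$. Real numbers $r_1,\dots,r_K$ are presented one at a time. Each $r_j$ can be answered immediately by a pair $(a_j,b_j)$ so that, at the end, there are a convex $\Gamma$-Lipschitz function $c$ and a $C^1$ function $\varphi$ on $\mathbb R$ with the following properties:*

- *(i) $c+\varphi$ and $c-\varphi$ are convex, $|\varphi|\le\rho_0$, and $|\varphi'|\le1$;*
- *(ii) $c(r_j)=a_j$, $c'(r_j)=b_j$, $\varphi(r_j)=0$ and $\varphi'(r_j)=1$ for $j=0,\dots,K$.*

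**Proof.** A repeated number receives its earlier answer, so we may suppose that $r_0,\dots,r_K$ are distinct. We maintain the inequalities

$$a_i\ge a_j+b_j(r_i-r_j)+\mu|r_i-r_j|\quad\text{for all recorded }i,j. \tag{8}$$

The margin $\mu$ starts at $8\cdot4^K$ and is divided by four after each answer.

Given a new number $r$, let

$$a=\max_j\Big\{a_j+b_j(r-r_j)+\frac\mu2|r-r_j|\Big\}.$$

Take a maximizing index $j$ and put $b=b_j+\frac34\mu\operatorname{sign}(r-r_j)$. The inequalities (8) with $a$ on the left hold with margin $\mu/2$. For the others, every recorded $i$ satisfies

$$\begin{aligned}a+b(r_i-r)&\le a_j+b_j(r_i-r_j)+\tfrac34\mu|r_i-r_j|-\tfrac14\mu|r-r_j|\\&\le a_i-\tfrac14\mu\big(|r_i-r_j|+|r-r_j|\big)\le a_i-\tfrac14\mu|r_i-r|.\end{aligned}$$

Thus (8) persists with margin $\mu/4$. At the end, $\mu=8$, and summing the changes in slope gives $|b_j|\le8\cdot4^K$.

Choose $0<\rho\le\rho_0$ with $\rho<\min_{i\ne j}|r_i-r_j|/\Gamma$. Let $\eta(s)=s^2/(2\rho)$ for $|s|\le\rho$, and $\eta(s)=|s|-\rho/2$ otherwise. Define

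$$c(r)=\max_j\big\{a_j+b_j(r-r_j)+4\eta(r-r_j)\big\},\qquad \varphi(r)=\sum_j(r-r_j)\max\Big\{0,\,1-\frac{|r-r_j|}\rho\Big\}^2 .$$

Each piece of $c$ is convex and $\Gamma$-Lipschitz. By (8), piece $j$ exceeds piece $i$ at $r_j$ by at least $4|r_i-r_j|$. Hence $c$ equals piece $j$ on the interval $|r-r_j|<2\rho$, and these intervals are disjoint. This gives (ii).

On $|r-r_j|\le\rho$, direct differentiation gives $|\varphi|\le\rho$, $|\varphi'|\le1$, and $|\varphi''|\le4/\rho=c''$ almost everywhere. Outside these intervals $\varphi=0$, and $\varphi'$ is Lipschitz on $\mathbb R$. So $c\pm\varphi$ are locally convex, and therefore convex. □

### 6.3. The Lower Bound

We choose the coordinate directions orthogonal to past queries, as in [17], and alter the objective near the queries, as in [10,11]. Lemma 5 makes these alterations compatible with what the oracle has already disclosed about the components.

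**Theorem 2.** *There is an absolute constant $c_0\in(0,1/4]$ such that the following holds. Let $\Delta,L,M,\delta,\varepsilon>0$ and $\kappa=L/\varepsilon$ satisfy $\varepsilon\le c_0\min\{L,\Delta/\delta\}$ and $M\ge4\kappa^7L$, and let $n$ be sufficiently large. For every deterministic algorithm, there are an instance of (1) and a consistent oracle for which the algorithm does not return a $(\delta,\varepsilon)$-stationary point within*

$$c_0\,\min\Big\{\frac\Delta{\delta\varepsilon},\,\kappa^2\Big\}\,\kappa^2\,\log_2\frac{M}{\kappa^7L} \tag{9}$$

*oracle calls. In this instance, $f$ is $L$-Lipschitz, $f_1$ and $f_2$ are $M$-Lipschitz on $\mathbb R^n$, $f(0)-\inf f\le\Delta$, and the level sets of $f$ are bounded.*

**Proof.** Fix integers $m\ge2$, $1\le N\le m$ and $K\ge1$, to be chosen at the end, and take the objects of Lemma 4. Put $J=KN(m-1)$, and let $n\ge J+T+1$. By truncating or padding its run, we may assume that the algorithm queries exactly $J$ distinct points and then returns a point $\bar x$.

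*Form of the instance.* We will select orthonormal vectors $v_1,\dots,v_T\in\mathbb R^n$, the rows of a matrix $U$. For each $t\in I$, we will also select a pair $(c_t,\varphi_t)$ by Lemma 5 with $\rho_0=\gamma/\sqrt T$. Define

$$\Psi(X)=X+\sum_{t\in I}\varphi_t(X_t-X_{t+1})\,e_{t+1},\qquad R(X)=\sum_{t\in I}\big(c_t(X_t-X_{t+1})+\Gamma|X_{t+1}|\big),$$

$$f_1(x)=F_1(\Psi(Ux))+\Lambda R(Ux)+\tfrac1{100}\sqrt{1+\|x\|^2},\qquad f_2(x)=F_2(\Psi(Ux))+\Lambda R(Ux).$$

Both components are convex, by the standard argument for compositions of DC functions [20]. Indeed, $F_i$ is the supremum of its tangent affine functions, whose coefficients are bounded by $\Lambda$. By Lemma 5(i), each of these functions, composed with $\Psi$, becomes convex once $\Lambda R$ is added.

The map $\Psi$ is $C^1$, with $\Psi(0)=0$, $\|\Psi(X)-X\|\le\gamma$ and $\|D\Psi\|\le3$. Thus $f=f_1-f_2$ is $C^1$, has bounded level sets, and satisfies $f(0)-\inf f\le12N$. Furthermore, $F_i\circ\Psi$ is $3\Lambda\sqrt T$-Lipschitz, $R$ is $3\Gamma\sqrt T$-Lipschitz, and $T\le2m^2$. So there is an absolute constant $C_2\ge1$ such that

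$$\operatorname{Lip}(f)\le C_2\sqrt m,\qquad \operatorname{Lip}(f_i)\le C_2m^44^K,\quad i=1,2. \tag{10}$$

At a point $x$, the oracle picks one $\zeta\in\partial R(Ux)$ and adds $\Lambda U^\top\zeta$ to the gradient of the $C^1$ part of each component. The results are subgradients of $f_1$ and $f_2$ whose difference is $\nabla f(x)$. The oracle is therefore consistent.

*Answering the queries.* We proceed through stages $t=1,\dots,T$. At the start of stage $t$, choose a unit vector $v_t$ orthogonal to $v_1,\dots,v_{t-1}$ and to all queries made so far. If $t\notin I$, the stage ends there. If $t\in I$, the stage comprises the next $K$ queries. For each such query $x$, present the number $\langle v_t,x\rangle$ to the game of Lemma 5, and fix $(c_t,\varphi_t)$ when the stage ends. All $J$ queries precede stage $T$, so we can choose $v_T$ orthogonal to $\bar x$ as well.

We must show that a query $x$ of stage $t$ can be answered from the data already fixed. Let $X=Ux$, and let $(a,b)$ be the answer of the game to $X_t$. Whatever the later choices are, $X_s=0$ for all $s>t$.

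By Lemma 5(ii), $\Psi_s(X)=0$ for $s>t$. For $s\le t$, the function $\Psi_s$ is already fixed and depends only on $X_1,\dots,X_t$. So $\Psi(X)$ and $F_i(\Psi(X))$ are known. Since $F_i$ is a chain, $\nabla_sF_i(\Psi(X))=0$ for $s>t+1$. The remaining coordinate is concealed, because

$$\nabla\Psi_{t+1}(X)=e_{t+1}+\varphi_t'(X_t)(e_t-e_{t+1})=e_t .$$

Hence $\nabla(F_i\circ\Psi)(X)$ is a known vector in $\operatorname{span}\{e_1,\dots,e_t\}$.

It remains to consider the terms of $R$:

- The terms with index below $t$ are already fixed and involve only $X_1,\dots,X_t$;
- The terms with index above $t$ have value $0$ and subgradient $0$ at $X$;
- The term with index $t$ has value $a$. Since $X_{t+1}=0$ and $|b|\le\Gamma$, it has the subgradient $b(e_t-e_{t+1})+be_{t+1}=be_t$.

Thus $R(X)$ is known, and so is some $\zeta\in\partial R(X)\cap\operatorname{span}\{e_1,\dots,e_t\}$. The answer requires only $v_1,\dots,v_t$ and is valid for the final instance. Being deterministic, the algorithm makes the same queries on that instance and returns $\bar x$.

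*The output is not stationary.* The vector $\bar X=U\bar x$ has $\bar X_T=0$. Take $u$ from Lemma 4(iii). Since $u_t=u_{t+1}$ for $t\in I$, we have $D\Psi(X)u=u$ for every $X$. If $\|x-\bar x\|\le\gamma$, then $\|\Psi(Ux)-\bar X\|\le2\gamma$, and so

$$\Big\langle\nabla f(x),\frac{U^\top u}{\sqrt2}\Big\rangle\le-\frac1{2\sqrt2}+\frac1{100}<-\frac13 .$$

The vector $U^\top u/\sqrt2$ has unit length, and the bound passes to convex combinations. Hence $\bar x$ is not $(\gamma,1/3)$-stationary.

*Scaling.* Replace $f_i(x)$ by $(3\varepsilon\delta/\gamma)f_i(\gamma x/\delta)$, applying the construction to the correspondingly rescaled algorithm. The output is then not $(\delta,\varepsilon)$-stationary. The gap is at most $36N\varepsilon\delta/\gamma$, and the constants in (10) are multiplied by $3\varepsilon$. Choose

$$m=\Big\lfloor\frac{\kappa^2}{9C_2^2}\Big\rfloor,\qquad N=\min\Big\{m,\Big\lfloor\frac{\gamma\Delta}{36\,\delta\varepsilon}\Big\rfloor\Big\},\qquad K=\Big\lfloor\log_4\frac M{\kappa^7L}\Big\rfloor .$$

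Then $K\ge1$, and for small $c_0$ also $m\ge2$ and $N\ge1$. The gap is at most $\Delta$, while

$$3\varepsilon C_2\sqrt m\le L,\qquad 3\varepsilon C_2m^44^K\le L\kappa^74^K\le M .$$

Finally, $J=KN(m-1)$ is at least (9) if $c_0$ is small enough. □

**Corollary 1.** *Let $\varepsilon\le c_0\min\{L,\Delta/\delta\}$, $\Delta\varepsilon\le\delta L^2$ and $M/L\ge(L/\varepsilon)^8$. Consider instances of (1) of arbitrary dimension that satisfy (2) and have consistent oracles. The least worst-case number of calls with which a deterministic algorithm finds a $(\delta,\varepsilon)$-stationary point is*

$$\Theta\Big(\frac{\Delta L^2}{\delta\varepsilon^3}\,\log\frac ML\Big),$$

*with absolute constants, and BPM-DC attains this order.*

**Proof.** We have $\kappa\ge4$ and $4\le\Delta/(\delta\varepsilon)\le\kappa^2$. Moreover, $M/(\kappa^7L)\ge(M/L)^{1/8}\ge4$. Thus Theorem 2 applies, and both (4) and (9) have the stated order. □

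## 7. Conclusions

BPM-DC uses the same information as BEM-DC, and it terminates within an explicit, dimension-free number of oracle calls under assumption (2). Its output is approximately critical and, for a consistent oracle, approximately Clarke stationary. In the range of Corollary 1, its cost is optimal among deterministic methods in all five parameters $\Delta,L,M,\delta,\varepsilon$ simultaneously. The randomized bounds of [6–8] do not involve $M$, so the factor $\log(M/L)$ is a cost of determinism.

We have not proved optimality when $M/L<(L/\varepsilon)^8$, when $\Delta\varepsilon>\delta L^2$, or in low dimension, and the exponent $8$ has not been optimized. The practical performance of the method remains to be tested.
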